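# ProxMask: Proximal Causal Inference with Missing Proxies and No Nuisance Remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcome proxies are missing at random (MAR), neural proximal estimators are known to be consistent if the errors of the fitted missingness nuisances vanish quickly enough to offset the ill-posedness of the bridge equation. We show how to eliminate this error. Our procedure, ProxMask, hides a vanishing fraction of the proxies so that a crude estimate of the observation probability becomes the actual one. Suppose the unknown probability is $s$-Hölder in $d$ variables whose density is bounded above and below. If $s>d/2$, the entire masked sample is within $o(1)$ in total variation of an i.i.d. sample with a known mechanism. Full-data consistency, rates and coverage then carry over to any estimator, whatever the bridge class, proxy dimension or degree of ill-posedness. If $s<d/2$, the same holds for $n^{2s/d}$ records up to logarithms. A minimax lower bound for the causal mean shows that this exponent is optimal. For the maximum moment restriction estimator we also prove consistency without smoothness, nuisance conditions or uniform positivity, allowing both proxies to be missing in nonmonotone patterns.

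## 1 Introduction

Proximal causal inference identifies treatment effects under hidden confounding from two proxies of the confounder (Miao et al., 2018; Cui et al., 2024). The causal mean is an average of a bridge function, which solves a conditional moment equation. Flexible estimators include maximum moment restriction and its neural version NMMR (Mastouri et al., 2021; Kompa et al., 2022), and the two-stage deep feature method DFPV (Xu et al., 2021). Full-data theory now extends to inference on the dose-response curve (Ham et al., 2026).

Much less is known when the outcome proxy is incomplete. ProxMAR (Anonymous, 2026) combines NMMR and DFPV with imputation, inverse probability weighting (IPW) or augmented weighting (AIPW). Its two main theorems give consistency, without a rate, under uniform positivity and assumed convergence of the fitted nuisances. For DFPV, the nuisance remainder $R_n$ must satisfy $\tau_nR_n\to0$, where $\tau_n$ measures ill-posedness and may diverge. Since an $s$-Hölder probability can be learned only at rate $n^{-s/(2s+d)}$, this is a real restriction. Jointly missing proxies are left open.

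Higher-order corrections reduce such remainders for a single MAR mean. They reach the root-$n$ rate when the smoothness indices of the propensity and the regression sum to more than $d/2$ (Robins et al., 2008; 2009; 2017; see also Newey & Robins, 2018). The threshold $d/2$ is therefore familiar, and we do not claim it for means. Those corrections are built for one functional at a time, and they do not determine the behavior of a trained network that inverts an ill-posed equation.

We instead transform the data once, for all subsequent analyses. With a known mechanism this is done by rejection or inverse sampling (Hinkins et al., 1997; Zadrozny et al., 2003). Inserting an estimate $\hat e$ gives a total variation bound of order $\sqrt N\|\hat e-e\|_2$ for $N$ records, which does not vanish when $N$ is proportional to $n$. ProxMask avoids estimation error by conditioning on the sufficient statistics of nearly $n$ local logistic models. Conditioning away a logistic propensity is due to Rosenbaum (1984; 1987), and related devices appear in Chen & Liu (1997), Huang & Janson (2020) and Barber & Janson (2022). What we add is a sequential rule that turns the conditional law into independent indicators with prescribed probabilities, and a proof that it works down to the optimal nonparametric threshold.

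We make three contributions. First, we reduce an unknown smooth mechanism to a known one, which removes the nuisance remainder from both ProxMAR theorems and transfers full-data guarantees to incomplete data (Theorem 1, Corollary 1). Second, we obtain a rate for the causal mean and a lower bound with the same exponent, which also shows that the reduction is optimal (Theorem 2). Third, for NMMR we delete the nuisance conditions with no smoothness in their place, relax positivity, and allow jointly missing proxies (Theorem 3).

## 2 Problem Formulation and Causal Identification

### 2.1 Causal target and kernel risk

A complete record is $\Xi=(Y,A,X,Z,W)\sim P$. Its entries are the outcome, treatment, covariates, treatment proxy and outcome proxy. The confounder $U$ is never seen. Put $L=(A,Z,X)$ and $L^+=(L,Y)$. The target is $\beta(a)=\mathbb E\,Y(a)$ at a fixed treatment value $a$.

**Assumption 1 (Proximal identification).**

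(i) $Y=Y(A)$, $Y(a)\perp A\mid(U,X)$, and the treatment has positive density or mass given $(U,X)$.

(ii) $W\perp(A,Z)\mid(U,X)$ and $Y\perp Z\mid(A,U,X)$.

(iii) A square-integrable bridge $h_0$ satisfies $\mathbb E\{Y-h_0(W,A,X)\mid L\}=0$, and $Y(a)$ and $h_0(W,a,X)$ are integrable.

(iv) For square-integrable $v$, $\mathbb E\{v(U)\mid Z,A=a,X=x\}=0$ implies $v(U)=0$.

For continuous treatment, these conditions are imposed at $a$ through continuous versions of the conditional laws. They give $\beta(a)=\mathbb E\,h_0(W,a,X)$ (Miao et al., 2018).

Let $\mathcal H$ be a class of candidate bridges containing $h_0$. Let $\kappa$ be a positive-definite kernel bounded by one, with RKHS norm $\|\cdot\|_\kappa$. Define
$$r_h=Y-h(W,A,X),\qquad \mathcal R(h)=\|P\{r_h\kappa(L,\cdot)\}\|_\kappa^2,\qquad \beta_h=P\{h(W,a,X)\}.$$
All suprema are assumed measurable.

### 2.2 Observed data and the ideal sample

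We observe $n$ independent copies of $(L^+,\delta,\delta W)$, where $\delta$ indicates that $W$ is recorded.

**Assumption 2 (Missing at random).** $\Pr(\delta=1\mid\Xi)=e(L^+)$ for an unknown function $e$.

**Assumption 3 (Smooth observation probability).** $L^+$ takes values in $\mathcal D\times[-1,1]^d$, where $\mathcal D$ is finite and $d\ge1$. Its density lies in $[1/B,B]$. On each copy of $[-1,1]^d$, the function $e$ has $s$-Hölder norm at most $B$, for some $0<s\le d$.

The norm bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant of the highest ones. Smoothness above $d$ is covered by $s=d$, and $\mathcal D$ accommodates a discrete treatment. The density need not be continuous. Nothing is assumed about the law of $W$ given $L^+$.

For a known function $\tilde e$, an **ideal sample** consists of independent copies of $(L^+,\xi^*,\xi^*W)$ with $\Xi\sim P$ and $\Pr(\xi^*=1\mid\Xi)=\tilde e(L^+)$. Given a margin $\eta\in(0,1/2)$, we call a measurable $\tilde e$ **admissible** if
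$$0\le\tilde e\le(e-\eta)_+ .$$

## 3 Proximal Estimators under Incomplete Proxies

### 3.1 ProxMask

Fix a target $\tilde e$. All auxiliary random variables below are independent.

1. **Cells.** Cut each copy of $[-1,1]^d$ into $k^d$ equal cubes, where $k=\lfloor(n/\log^4n)^{1/d}\rfloor$. Set aside the last $\lceil n/\log n\rceil$ records. In each cell, the first $m=\lceil\log^2n\rceil$ of these form the *reserve*. The records not set aside, numbered $1,\dots,n'$, form the *main sample*.

2. **Features.** Let $u_i\in[0,1]^d$ be the rescaled position of record $i$ in its cell. Draw fair bits $\zeta_{i\alpha}$ and define the rounded monomials
$$b_i=\Big(1,\ \big\{(\lfloor nu_i^\alpha\rfloor+\zeta_{i\alpha})/n\big\}_{1\le|\alpha|\le d}\Big)\in\mathbb R^p,\qquad p=\tbinom{2d}{d}.$$

3. **Light thinning.** Let $D_i$ be $\delta_i$ times a Bernoulli$(1-\eta/2)$ variable.

4. **Conditioning.** For a main record $i$, let $I_i$ contain $i$, the later main records in its cell, and the reserve of that cell. Put
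$$\mathcal C_i=\Big\{z\in\{0,1\}^{I_i}:\sum_{j\in I_i}z_jb_j=\sum_{j\in I_i}D_jb_j\Big\},\qquad q_i=\frac{\#\{z\in\mathcal C_i:z_i=1\}}{\#\mathcal C_i}.\tag{1}$$

5. **Masking.** Draw $V_i$ uniformly on $(0,1)$. Set $\xi_i=1$ if $D_i=1$ and $V_iq_i<\tilde e(L_i^+)$, and set $\xi_i=0$ otherwise. In a cell with an incomplete reserve, set every $\xi_i=0$.

The **masked sample** is $(L_i^+,\xi_i,\xi_iW_i)$, $i\le n'$. It is available because $\xi_i\le\delta_i$. No step uses $s$. Dynamic programming over partial sums computes (1) in time polynomial in $n$ for fixed $d$.

### 3.2 Weighted NMMR

The masked sample defines a weighted measure
$$\hat Pf=\frac1{n'}\sum_{i\le n'}\frac{\xi_i}{\tilde e(L_i^+)}f(\Xi_i).\tag{2}$$
Split the raw data into two halves and construct weighted measures $\hat P_1,\hat P_2$ separately. Let $\hat h$ minimize
$$\hat{\mathcal R}(h)=\|\hat P_1\{r_h\kappa(L,\cdot)\}\|_\kappa^2$$
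over $\mathcal H$ to within $1/n$. The estimator is $\hat\beta(a)=\hat P_2\{\hat h(W,a,X)\}$.

### 3.3 Likelihood weights for arbitrary patterns

For Theorem 3 we drop Assumption 3 and let any coordinates of the Euclidean vector $\Xi$ be missing. A pattern $R\in\{0,\dots,J\}$ reveals everything if $R=0$, and reveals a subvector $\Xi_{S_r}$ if $R=r\ge1$.

A *MAR mechanism* consists of Borel functions $e_r\ge0$ of $\Xi_{S_r}$, $r\ge1$, such that $e_0=1-\sum_{r\ge1}e_r$ is nonnegative everywhere. It specifies $\Pr(R=r\mid\Xi)=e_r$. Assumption 2 is the case $J=1$.

Enumerate as $g^{(1)},g^{(2)},\dots$ the mechanisms with positive rational values whose components are constant on each of finitely many dyadic cubes and on their complement. Given $n$ records, let $\hat g$ maximize $\sum_i\log g_{R_i}(\Xi_i)$ among those $g^{(j)}$, $j\le n$, whose components are all at least $1/n$. This likelihood uses observed values only; Sun & Tchetgen Tchetgen (2018) use it in parametric models. In place of (2), take
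$$\hat Pf=\frac1n\sum_i\mathbf 1\{R_i=0\}\min\{1/\hat g_0(\Xi_i),\hat M\}f(\Xi_i).\tag{3}$$

Let $F$ be a known envelope of $|r_h|$ and $|h(W,a,X)|$ over $\mathcal H$. The cap $\hat M$ is chosen according to which of two conditions holds.

- **(a)** $PF<\infty$, and $e_0\ge\underline e$ a.s. for a known $\underline e>0$. Take $\hat M=1/\underline e$.
- **(b)** $PF^2<B$ for a known $B$, and $e_0>0$ a.s. Take the largest $\hat M\in[0,n]$ for which $\hat P1\le1$ and $\hat PF^2\le B$.

## 4 Statistical Properties

Write $\rho_n=n^{-s/d}\log^9n$.

**Reduction to a known mechanism.**

**Theorem 1.** *Suppose Assumptions 2 and 3 hold. There is $n_0$, depending only on $(s,d,B,|\mathcal D|,\eta)$, such that the following hold for all $n\ge n_0$ and every admissible $\tilde e$.*

*(i) For every $N\le n'$, the total variation distance between the law of the first $N$ masked records and that of an ideal sample of size $N$ is at most $\sqrt N\rho_n$.*

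*(ii) The masked sample can be coupled with an ideal sample having the same complete records so that $\Pr(\xi_i\ne\xi_i^*)\le\rho_n$ for every $i\le n'$.*

For $s>d/2$, part (i) applies to the whole masked sample with vanishing error.

Almost no data need be lost. Use a further $\lceil n/\log n\rceil$ records to form a histogram estimate $\hat e$ with $\lceil\log n\rceil$ bins per axis. Its bias tends to zero uniformly, so Chernoff and Hoeffding bounds give $\|\hat e-e\|_\infty\le\eta$ with probability at least $1-1/n$ for large $n$. On this event $\tilde e=(\hat e-2\eta)_+$ is admissible and at least $e-3\eta$, and Theorem 1 applies conditionally on $\hat e$. The margin enters the theorem only through $n_0$, so it may tend to zero slowly. The expected number of discarded proxies is then $o(n)$.

**Corollary 1.** *Assume the conditions of Theorem 1.*

*(i) The law of any estimator or confidence set computed from the first $N$ masked records is within $\sqrt N\rho_n$, in total variation, of its law under ideal sampling.*

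*(ii) Suppose $e\ge\varepsilon>2\eta$. Take $\tilde e\equiv\varepsilon-\eta$ and $N\le(\varepsilon-2\eta)n$. For large $n$, the law of the first $N$ records with $\xi_i=1$ is within*
$$C\sqrt N\rho_n+\exp(-\eta^2N/2)$$
*of $P^{\otimes N}$, where $C$ depends only on $\varepsilon$ and $\eta$.*

Part (i) removes the nuisance remainder from the ProxMAR theorems. Run their IPW or AIPW estimator on $N$ masked records, with $N\to\infty$ and $N\rho_n^2\to0$, using a fixed admissible $\tilde e\ge\eta$ as the propensity. In the ideal sample this propensity is correct, so the remainder is identically zero whichever regression is used. Assumptions C.7 and D.2 and equations (70) and (76) of Anonymous (2026) hold automatically. The term $\tau_nR_n$ disappears from their Assumptions D.6 and D.7. Their remaining conditions are read for the ideal sample.

Part (ii) needs no missing-data analysis of the estimator at all. For any $s>0$, an estimator that is consistent on complete data stays consistent after masking. For $s>d/2$, it keeps the rate in probability, limit law and asymptotic coverage that it has on $(\varepsilon-o(1))n$ complete records. This covers DFPV with growing networks, including its optimizer and tuning rule. No selection of complete cases can improve the factor $\varepsilon$ when $e\equiv\varepsilon$.

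**Optimal rates for the causal mean.** We use a quantitative form of target-mean separation. For some $\gamma\in(0,1]$,
$$|\beta_h-\beta(a)|\le B\,\mathcal R(h)^{\gamma/2}\qquad\text{for all }h\in\mathcal H.\tag{4}$$
With independent random signs $\epsilon_i$, define the full-data complexity
$$\mathfrak R_n=\mathbb E\sup_{h\in\mathcal H}\Big\|\frac1n\sum_{i\le n}\epsilon_i\,r_h(\Xi_i)\kappa(L_i,\cdot)\Big\|_\kappa .$$

**Theorem 2.** *(i) Suppose Assumptions 1–3 and (4) hold, $|Y|\le B$, and $|h|\le B$ for all $h\in\mathcal H$. If $\eta\le\tilde e\le e-\eta$, then weighted NMMR based on (2) satisfies, for large $n$,*
$$\mathbb E|\hat\beta(a)-\beta(a)|\le C\,(\mathfrak R_n+n^{-1/2}+\rho_n)^\gamma .$$

*(ii) Let $d\ge3$, $L^+\in[-1,1]^d$, $W\in\{-1,1\}$ and $a=1/2$. Let $\kappa$ be Gaussian and $\mathcal H=\{\theta_1A+\theta_2W:|\theta_1|,|\theta_2|\le1\}$, so that $\mathfrak R_n=O(n^{-1/2})$. For a sufficiently large constant $B$, consider all distributions that satisfy the conditions of (i) with $e\ge1/3$. For large $n$, every estimator $\check\beta$ obeys*
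$$\sup\Pr\Big[|\check\beta-\beta(a)|\ge c\big\{n^{-1/2}+n^{-s/d}\exp(-C\sqrt{\log n})\big\}^\gamma\Big]\ge\frac13 .$$

The minimax exponent in this model is thus $\gamma\min(1/2,s/d)$.

It follows that, for $s<d/2$, no procedure can satisfy either part of Theorem 1 with $\rho_n$ replaced by $n^{-s/d-c}$, where $c>0$. To see this, take $\gamma=1$, $\tilde e\equiv\eta=1/6$ and $c$ small. An improved part (i) would supply $n^{2s/d+c}$ nearly ideal records, on which weighted NMMR has error $O_p(n^{-s/d-c/2})$ uniformly. An improved part (ii) would improve Theorem 2(i) directly. Either contradicts Theorem 2(ii).

**Consistency without nuisance conditions.**

**Theorem 3.** *Suppose Assumption 1 holds and the data follow any MAR mechanism satisfying (a) or (b) of Section 3.3. Suppose that $\{r_hg(L):h\in\mathcal H,\|g\|_\kappa\le1\}$ is $P$-Glivenko–Cantelli, and that*
$$\inf\{\mathcal R(h):h\in\mathcal H,\ |\beta_h-\beta(a)|\ge t\}>0\qquad\text{for every }t>0.\tag{5}$$
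*Then weighted NMMR based on (3) satisfies*
$$\sup_{h\in\mathcal H}|\hat{\mathcal R}(h)-\mathcal R(h)|\xrightarrow{p}0,\qquad \mathcal R(\hat h)\xrightarrow{p}0,\qquad \hat\beta(a)\xrightarrow{p}\beta(a).$$

These are the conclusions of Theorem 1 of Anonymous (2026). Condition (5) is their separation condition. The Glivenko–Cantelli property follows from their full-data conditions (Appendix C.3), and case (a) uses the probability floor that their implementation already requires. None of their nuisance-convergence or corrected-class complexity conditions is needed. Case (b) also dispenses with uniform positivity.

Both cases allow $Z$ and $W$ to be missing in the nonmonotone patterns studied by Robins & Gill (1997). Recent nonparametric theory for such patterns estimates the complete-data density (Chérief-Abdellatif & Näf, 2026; Zou et al., 2026). Theorem 3 does not require a density to exist.

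## 5 Discussion

Above the threshold $s=d/2$, an unknown observation mechanism can be replaced by a known one at the cost of $o(n)$ observations. The argument uses nothing about bridges, so it applies to other analyses with one incomplete block.

There are limitations. Assumption 3 is not implied by the conditions of ProxMAR, so their DFPV theorem still covers cases that ours do not, such as a rough propensity with an accurate imputation model. We do not settle the boundary $s=d/2$ or the subpolynomial factors below it. The total variation reduction is open for nonmonotone patterns. Finally, the running time of (1) has a large exponent, and we report no experiments.

## References

Anonymous. ProxMAR: Neural proximal causal inference with missing outcome proxies. Submission to ICLR 2027, 2026.

P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

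R. F. Barber and L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics*, 50, 2022.

C. Borgs, J. Chayes, and B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms*, 19, 2001.

S. X. Chen and J. S. Liu. Statistical applications of the Poisson-binomial and conditional Bernoulli distributions. *Statistica Sinica*, 7, 1997.

B.-E. Chérief-Abdellatif and J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. arXiv:2603.23449, 2026.

Y. Cui, H. Pu, X. Shi, W. Miao, and E. Tchetgen Tchetgen. Semiparametric proximal causal inference. *JASA*, 119, 2024.

D. Ham, S. Wu, and Y. Cui. Debiased inference for proximal dose-response function. arXiv:2608.00404, 2026.

S. Hinkins, H. L. Oh, and F. Scheuren. Inverse sampling design algorithms. *Survey Methodology*, 23, 1997.

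Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623, 2026.

D. Huang and L. Janson. Relaxing the assumptions of knockoffs by conditioning. *Annals of Statistics*, 48, 2020.

B. Kompa, D. Bellamy, T. Kolokotrones, J. Robins, and A. Beam. Deep learning methods for proximal inference via maximum moment restriction. *NeurIPS*, 2022.

A. Mastouri et al. Proximal causal learning with kernels: Two-stage estimation and moment restriction. *ICML*, 2021.

W. Miao, Z. Geng, and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105, 2018.

W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

J. Robins and R. Gill. Non-response models for the analysis of non-monotone ignorable missing data. *Statistics in Medicine*, 16, 1997.

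J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

J. Robins, L. Li, R. Mukherjee, E. Tchetgen Tchetgen, and A. van der Vaart. Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics*, 45, 2017.

P. Rosenbaum. Conditional permutation tests and the propensity score in observational studies. *JASA*, 79, 1984.

P. Rosenbaum. Model-based direct adjustment. *JASA*, 82, 1987.

E. Stein and S. Wainger. Oscillatory integrals related to Carleson's theorem. *Mathematical Research Letters*, 8, 2001.

B. Sun and E. Tchetgen Tchetgen. On inverse probability weighting for nonmonotone missing at random data. *JASA*, 113, 2018.

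A. van der Vaart and J. Wellner. Preservation theorems for Glivenko–Cantelli and uniform Glivenko–Cantelli classes. In *High Dimensional Probability II*, 2000.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

L. Xu, H. Kanagawa, and A. Gretton. Deep proxy causal learning and its application to confounded bandit policy evaluation. *NeurIPS*, 2021.

B. Zadrozny, J. Langford, and N. Abe. Cost-sensitive learning by cost-proportionate example weighting. *ICDM*, 2003.

Y. Zou, H. Hu, G. Kremling, and J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. arXiv:2608.10113, 2026.

## A ProxMask

In this appendix $n$ is large, and $c,C$ depend only on $(s,d,B,|\mathcal D|,\eta)$. A probability is *negligible* if it is at most $C\exp(-c\log^{3/2}n)$. The features satisfy $|b_i|\le C$ and lie in the lattice $\Lambda$ below, whose dual torus is $\mathbb T$:
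$$\Lambda=\mathbb Z\times n^{-1}\mathbb Z^{p-1},\qquad \mathbb T=[-\pi,\pi]\times[-\pi n,\pi n]^{p-1}.$$

### A.1 A local limit theorem for the reserve

The next two lemmas show that the reserve conceals the contribution of any one record to the sum in (1). They use the Fourier method for random subset sums, as in Borgs et al. (2001).

**Lemma A.1.** *Outside an event of negligible probability, every cell has a full reserve, whose features satisfy*
$$\sum_{j=1}^m\{1-\cos(\omega^\top b_j)\}\ge cm\min(1,|\omega|^2)\qquad\text{for all }\omega\in\mathbb T.\tag{6}$$

*Proof.* Each cell receives at least $c\log^3n$ set-aside records in expectation. Chernoff's inequality gives the first claim. Given the cell memberships, the reserve positions in a cell are i.i.d. with density at least $B^{-2}$ on $[0,1]^d$.

Let $b^0(u)$ be the vector of unrounded monomials. Write $\omega=(\omega_0,\omega')$ with $|\omega_0|\le\pi$. We claim that
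$$\int_{[0,1]^d}\{1-\cos(\omega^\top b^0(u))\}\,du\ge c\min(1,|\omega|^2).$$
Near zero, this follows from linear independence of the monomials. On compact sets away from zero, the integral is continuous and positive, because a polynomial with values in $2\pi\mathbb Z$ is constant. For large $|\omega'|$, it follows from the van der Corput estimate for polynomial phases of degree at most $d$,
$$\Big|\int_{[0,1]^d}\exp\{\mathrm i\,\omega^\top b^0(u)\}\,du\Big|\le C|\omega'|^{-1/d}$$
(Stein & Wainger, 2001, Proposition 2.1).

Next we show that the rounded feature $b$ satisfies
$$\mathbb E\{1-\cos(\omega^\top b)\}\ge c\min(1,|\omega|^2),\qquad\omega\in\mathbb T.\tag{7}$$
Since $1-\cos x=2\sin^2(x/2)$ and $|b-b^0|\le C/n$, we have
$$\|\sin(\omega^\top b/2)\|_{L_2}\ge c\min(1,|\omega|)-C|\omega|/n.$$
This gives (7) for $|\omega|\le c_1n$ with $c_1$ small. If $|\omega|>c_1n$, some nonconstant coordinate has $c\le|\omega_\alpha|/n\le\pi$. Averaging over its fair bit gives $|\mathbb E\exp(\mathrm i\,\omega^\top b)|\le|\cos(\omega_\alpha/(2n))|\le1-c$, which proves (7).

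Letting $\omega\to0$ in (7) gives $\mathbb E\,bb^\top\succeq cI$. By Hoeffding's inequality applied entrywise, $\sum_jb_jb_j^\top\succeq cmI$ except with probability $C\exp(-cm)$. This proves (6) on a small fixed ball about zero.

Outside that ball, (7) is bounded below by a constant, and both the population and empirical averages are $C$-Lipschitz in $\omega$. Apply Hoeffding's inequality on a net of small constant mesh, which has $O(n^{p-1})$ points. A union bound over the net and the cells completes the proof. □

**Lemma A.2.** *Fix features satisfying (6), and fix $|\vartheta|\le C$. Let $D_j^*$ be independent Bernoulli variables with log-odds $\vartheta^\top b_j$, and let $G=\sum_{j\le m}D_j^*b_j$ have mass function $f_\vartheta$. There is an event $\mathcal E$, whose complement has negligible probability, on which*
$$\frac{f_\vartheta(G+b)}{f_\vartheta(G)}=1+O(\log^{-1/4}n)\qquad\text{uniformly over }b\in\Lambda,\ |b|\le C.$$

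*Proof.* Put $\tau=\log^{-1/4}n$ and $\mathcal E=\{|G-\mathbb EG|\le m\tau\}$. Hoeffding's inequality shows that $\mathcal E^c$ has negligible probability.

Fix a value $g$ of $G$ on $\mathcal E$. The convex function $t\mapsto\sum_j\log\{1+\exp(t^\top b_j)\}-t^\top g$ has gradient of norm at most $m\tau$ at $\vartheta$. By (6), its Hessian is at least $cmI$ on the unit ball about $\vartheta$. It therefore has a minimizer $\vartheta'$ with $|\vartheta'-\vartheta|\le C\tau$, and $\mathbb E_{\vartheta'}G=g$. Exponential tilting gives
$$\frac{f_\vartheta(g+b)}{f_\vartheta(g)}=\exp\{(\vartheta-\vartheta')^\top b\}\,\frac{f_{\vartheta'}(g+b)}{f_{\vartheta'}(g)}.\tag{8}$$

Let $\phi$ be the characteristic function of $G-g$ under $\vartheta'$. All Bernoulli probabilities lie in $[c,1-c]$. The identity $|1-v+v\exp(\mathrm ix)|^2=1-2v(1-v)(1-\cos x)$ and (6) yield
$$|\phi(\omega)|\le\exp\{-cm\min(1,|\omega|^2)\}\qquad\text{on }\mathbb T.$$
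Hence
$$\int_{\mathbb T}|\omega|\,|\phi(\omega)|\,d\omega\le Cm^{-(p+1)/2}+Cn^p\exp(-cm)\le Cm^{-(p+1)/2}.$$
The same bound on $|\phi|$ shows that its integral over $|\omega|>m^{-2/5}$ is $o(m^{-p/2})$.

On $|\omega|\le m^{-2/5}$, Taylor expansion gives $\phi(\omega)=\exp(-\omega^\top\Sigma\omega/2)\{1+O(m^{-1/5})\}$, where $cmI\preceq\Sigma\preceq CmI$. Thus $\int_{\mathbb T}\phi\ge cm^{-p/2}$. By Fourier inversion,
$$\frac{f_{\vartheta'}(g+b)}{f_{\vartheta'}(g)}=\frac{\int_{\mathbb T}\phi(\omega)\exp(-\mathrm i\,\omega^\top b)\,d\omega}{\int_{\mathbb T}\phi(\omega)\,d\omega}=1+O(m^{-1/2}).$$
Substitution in (8) proves the lemma. □

### A.2 Proof of Theorem 1

Condition on the sigma-field $\mathcal X$ generated by all complete records and rounding bits. By MAR, the $D_i$ are then independent with means $(1-\eta/2)e_i$, where $e_i=e(L_i^+)$. Write $\tilde e_i=\tilde e(L_i^+)$.

If the event of Lemma A.1 fails, define $\xi_i^*=\mathbf 1\{V_i<\tilde e_i\}$ for all $i$. In cells where $\tilde e$ vanishes identically, define $\xi_i^*=0=\xi_i$. It remains to treat the other cells on the event of Lemma A.1. Fix one of them.

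**Step 1: a working logistic law.** Admissibility gives $e>\eta$ somewhere in the cell. By continuity, $(1-\eta/2)e\in[\eta/4,1-\eta/2]$ throughout the cell, so its logit has bounded $s$-Hölder norm. Its Taylor polynomial, written in the local coordinates, has a coefficient vector $\vartheta$ with $|\vartheta|\le C$. Define $e_i^*=\operatorname{expit}(\vartheta^\top b_i)$. Since $s\le d$,
$$|e_i^*-(1-\eta/2)e_i|\le C(k^{-s}+n^{-1})\le Ck^{-s}.\tag{9}$$
Let $D_i^*$ be independent Bernoulli$(e_i^*)$ variables for the main and reserve records of the cell. Let $q_i^*$ and $\xi_i^\circ$ be the results of running steps 4 and 5 on $D^*$, with the same $V_i$.

**Step 2: exact independence.** Let $S=\sum_jD_j^*b_j$, summed over these records. Let $\mathcal G_i$ be generated by $S$ and by the pairs $(D_j^*,V_j)$ of the main records preceding $i$.

The probability of a configuration $z$ is proportional to $\exp(\vartheta^\top\sum_jz_jb_j)$. Given $\mathcal G_i$, the remaining indicators are therefore uniform on the corresponding set $\mathcal C_i$. Hence
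$$q_i^*=\Pr(D_i^*=1\mid\mathcal G_i).$$
Define $\xi_i^*=\xi_i^\circ$ if $q_i^*\ge\tilde e_i$, and $\xi_i^*=\mathbf 1\{V_i<\tilde e_i\}$ otherwise. In both cases $\Pr(\xi_i^*=1\mid\mathcal G_i)=\tilde e_i$.

The earlier $\xi_j^*$ are $\mathcal G_i$-measurable, and different cells are conditionally independent. Given $\mathcal X$, the $\xi_i^*$ are thus independent Bernoulli$(\tilde e_i)$ variables. They define an exactly ideal sample.

**Step 3: the modification is rarely needed.** Let $q_i'$ be the probability that $D_i^*=1$ given $S$ and the indicators of all other main records. This conditioning reveals $x=G+D_i^*b_i$, where $G$ is the reserve sum. Bayes' rule gives
$$q_i'=\frac{e_i^*f_\vartheta(x-b_i)}{e_i^*f_\vartheta(x-b_i)+(1-e_i^*)f_\vartheta(x)}.$$
One of $x$ and $x-b_i$ equals $G$. By Lemma A.2, $q_i'\ge e_i^*-\eta/6$ on $\mathcal E$. The tower property then gives
$$q_i^*\ge e_i^*-\eta/6-\Pr(\mathcal E^c\mid\mathcal G_i).$$
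If $\tilde e_i>0$, admissibility and (9) give $\tilde e_i\le e_i^*-\eta/3$. So $q_i^*<\tilde e_i$ forces $\Pr(\mathcal E^c\mid\mathcal G_i)>\eta/6$. By Markov's inequality, $\Pr(\xi_i^\circ\ne\xi_i^*)\le6\Pr(\mathcal E^c)/\eta$, which is negligible.

**Step 4: return to the true law.** The expected number of records in the cell of a given record is at most $C\log^4n$. Also $k^{-s}\le Cn^{-s/d}\log^4n$.

For (ii), couple each $D_j$ maximally with $D_j^*$, independently over $j$. If all inputs in a cell agree, then $\xi_i=\xi_i^\circ$ in that cell. By (9) and Step 3, $\Pr(\xi_i\ne\xi_i^*)$ is at most $Ck^{-s}\log^4n$ plus a negligible term. This is at most $\rho_n$.

For (i), the first $N$ outputs use only indicators in the cells containing those records. Let $H$ be the number of such indicators, so that $\mathbb EH\le CN\log^4n$. Given $\mathcal X$, the Kullback–Leibler divergence between their true and working laws is at most $CHk^{-2s}$, by (9). Pinsker's inequality, data processing and Jensen's inequality bound the total variation distance between the laws of $(\Xi_i,\xi_i)_{i\le N}$ and $(\Xi_i,\xi_i^\circ)_{i\le N}$ by $C\sqrt N\,k^{-s}\log^2n$. Replacing $\xi^\circ$ by $\xi^*$, and accounting for the exceptional event of Lemma A.1, adds a negligible term. The total is at most $\sqrt N\rho_n$. □

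### A.3 Proof of Corollary 1

Part (i) is data processing. For (ii), put $N'=\lceil N/(\varepsilon-3\eta/2)\rceil$, which is at most $n'$ for large $n$. In an infinite ideal sequence with constant $\tilde e$, the first $N$ retained records have law $P^{\otimes N}$. By Hoeffding's inequality, they all occur among the first $N'$ records except with probability $\exp(-\eta^2N'/2)$. Apply Theorem 1(i) with $N'$. □

## B Rates for the Causal Mean

### B.1 Proof of Theorem 2(i)

Let $\Delta=\sup_h\|(\hat P_1-P)\{r_h\kappa(L,\cdot)\}\|_\kappa$. Since $\mathcal R(h_0)=0$, the triangle inequality gives
$$\mathcal R(\hat h)^{1/2}\le\{\hat{\mathcal R}(h_0)+1/n\}^{1/2}+\Delta\le2\Delta+n^{-1/2}.\tag{10}$$
Use the coupling of Theorem 1(ii) in each half. All summands are bounded, so replacing $\xi$ by $\xi^*$ changes $\Delta$ and $\hat\beta(a)$, for the given $\hat h$, by at most $C\rho_n$ in expectation.

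The ideal weights are unbiased and at most $1/\eta$. Symmetrization and contraction bound the expected ideal version of $\Delta$ by $(2/\eta)\mathfrak R_N$, where $N\ge n/3$ is the main sample size of one half. Jensen's inequality gives $N\mathfrak R_N\le n\mathfrak R_n$. Hence $\mathbb E\Delta\le C(\mathfrak R_n+\rho_n)$.

The second half is independent of $\hat h$, so $\mathbb E|\hat\beta(a)-\beta_{\hat h}|\le C(n^{-1/2}+\rho_n)$. Combine these bounds with (4), (10) and concavity of $t\mapsto t^\gamma$. □

### B.2 Proof of Theorem 2(ii)

We construct two mixtures, indexed by $\iota=\pm1$. Moment matching is a standard method (for example, Wu & Yang, 2016). The use of an irregular design to hide a signal follows Aronow & Lopatto (2026); see also Hou & Li (2026). Here every component must in addition satisfy the proximal assumptions exactly.

Densities are taken relative to the uniform law of $(L^+,W)$. The term involving $n^{-s/d}$ matters only if $s\le d/2$, which we assume until the last step.

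**Step 1: construction.** Let $K=\lceil\sqrt{\log n}\rceil$, and let $k$ now be the least even integer with $k^d\ge n\exp(2K)$. Divide $[0,1]^d$ into $k^d$ cubes, and cut each cube into $2K$ equal slices along $y$.

Fix a nonzero $\varphi_0\in C_c^\infty((0,1)^d)$ with $|\varphi_0|\le1$ and $\int\varphi_0(l,y)\,dy=0$ for all $l$. Fix $\psi_0\in C_c^\infty((0,1)^{d-1})$ with values in $[0,1]$, equal to one on the projection of the support of $\varphi_0$. Let $\varphi(l,y)$ be the rescaled copy of $\varphi_0$ on each slice, and let $\psi(l)$ be the rescaled copy of $\psi_0$ on each cube.

Extend everything evenly in each coordinate. A *block* is a cube together with its reflections. Give each block an independent uniform phase $\nu\in\mathbb Z_{2K}$. On its $j$th slice, set
$$x=1-\tfrac12\psi(l)\cos\{\pi(j+\nu)/K\},\qquad\varsigma=(-1)^{j+\nu}.$$
For a small constant $c_0$, put
$$t=c_0(kK)^{-s},\qquad\varrho=\frac t8\cdot\frac1{2K}\sum_{j=1}^{2K}\frac{(-1)^j}{1-\frac12\cos(\pi j/K)},\qquad\sigma=\varrho^\gamma .$$
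The Poisson kernel expansion is
$$(1-\tfrac12\cos u)^{-1}=\tfrac2{\sqrt3}\sum_{r\in\mathbb Z}(2-\sqrt3)^{|r|}\exp(\mathrm iru).$$
The alternating average selects the terms with $r\equiv K\pmod{2K}$. Hence $\varrho\to0$ and
$$\varrho\ge t4^{-K}/8\ge n^{-s/d}\exp(-C\sqrt{\log n}).$$

Let $\chi(l)$ be the average of $\varphi(l,y)^2$ over $y$, and let $\Omega=1+2\varrho\chi(l)\mathbf 1\{|y|\ge1/2\}/y$. Specify the density of $L^+$, the mechanism and the proxy by
$$f=(x+t\varphi)\Omega,\qquad e=\frac{x}{2(x+t\varphi)},\qquad\mathbb E(W\mid L^+)=\sigma A+\frac{\iota\varsigma\varphi}{8x}.$$
On the support of each bump, $x$ is a constant in $[1/2,3/2]$. So $e$ has bounded $s$-Hölder norm and $e\ge1/3$. Also $f$ is bounded above and below.

For each $l$, the function $x+t\varphi$ averages to one over $y$ within each block, and $\Omega-1$ is odd in $y$. Thus $L$ is uniform and every block has probability $k^{-d}$. Direct integration gives
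$$\mathbb E(Y\mid L)=\varrho\chi(L),\qquad\mu(L):=\mathbb E(W\mid L)=\sigma A+\iota\varrho\chi(L).\tag{11}$$
So $h_\iota=\iota(W-\sigma A)\in\mathcal H$ solves the bridge equation for every choice of phases.

**Step 2: the mixtures are close.** The densities of incomplete and complete observations are, respectively,
$$(x/2+t\varphi)\Omega\qquad\text{and}\qquad\tfrac12\{x(1+\sigma AW)+\iota\varsigma\varphi W/8\}\Omega.$$
Expand a product of at most $K$ such factors from one block. Each term that is odd in $\iota$ equals $(-1)^\nu$ times a trigonometric polynomial in $\pi\nu/K$ of degree below $K$. Its average over $\nu$ is zero.

Given the block memberships, the two mixtures therefore agree unless some block contains more than $K$ records. That event has probability at most $n^{K+1}k^{-dK}\le n\exp(-2K^2)\le1/n$.

**Step 3: the causal model.** Fix a small constant $b>0$. Let $\Gamma(L)$ be the conditional second-moment matrix of $(1,Y,W)$. Its eigenvalues are bounded below because the joint density is. Introduce $U_1\in\{-1,1\}$ with
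$$\mathbb E(U_1\mid\Xi)=(1,Y,W)\,\Gamma(L)^{-1}\big(\mu/b,\ \iota(b-\sigma A\mu/b),\ b\big)^\top .$$
For small $b$ and large $n$, this has absolute value at most $1/2$. By construction and (11), the variables $W-bU_1$ and $Y-h_\iota$ are both conditionally orthogonal to $1$ and $U_1$ given $L$. Hence
$$\mathbb E(W\mid L,U_1)=bU_1,\qquad\mathbb E(Y-h_\iota\mid L,U_1)=0.\tag{12}$$

The joint density of $(U_1,\Xi)$ is even in $Z_1$. Multiply it by $1+\lambda Z_1U_1$, where $\lambda=n^{-2}$, and keep $e$ unchanged. This preserves (12) and the law of $W$. It changes the law of the sample by at most $1/n$ in total variation.

Set $U=(U_1,|Z_1|,Z_2,\dots)$. We check Assumption 1.

- The law of $(Y,W)$ given $(L,U_1)$ depends only on $(A,U,X)$. Together with (12) and the fact that $W$ is binary, this gives both proxy restrictions and the bridge equation.
- We have $\mathbb E(U_1\mid L)=(\mu/b+\lambda Z_1)/(1+\lambda Z_1\mu/b)$. This differs at $Z_1$ and $-Z_1$ whenever $Z_1\ne0$. Since $Z$ determines the rest of $U$, completeness follows.
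- The densities are positive and continuous in $l$. Generate $Y(a)$ from the law of $Y$ given $(A=a,U,X,W)$, using independent noise. Since $W\perp A\mid(U,X)$, latent exchangeability holds.

Consequently $\beta(1/2)=\varrho\bar\chi-\iota\sigma/2$, where $\bar\chi=\int\varphi_0^2>0$.

**Step 4: condition (4).** Write $h-h_\iota=v_1A+v_2W$, so that $|v_2|\le2$. Let $l_0$ be the unit vector along the treatment axis. Consider the test functions $\kappa(0,\cdot)$ and $\kappa(l_0,\cdot)-\kappa(-l_0,\cdot)$. The first is positive and even in $A$. The second is odd in $A$ and has the sign of $A$. Since $\chi$ is even in $A$, (11) gives
$$\varrho|v_2|+|v_1+\sigma v_2|\le C\mathcal R(h)^{1/2}+C\lambda(|v_1|+|v_2|).$$
The last term can be absorbed on the left because $\lambda=o(\varrho)$. Using $\varrho\le\sigma$ and boundedness of $\mathcal R$,
$$|\beta_h-\beta(1/2)|\le|v_1+\sigma v_2|+2\sigma|v_2|\le C\mathcal R(h)^{1/2}+C\varrho^\gamma\min\{1,\mathcal R(h)^{1/2}/\varrho\}\le C\mathcal R(h)^{\gamma/2}.$$

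**Step 5: conclusion.** All components belong to the model once $B$ is large enough. The two mixtures are at total variation distance $O(1/n)$, and their causal means differ by $\sigma$. So any estimator errs by at least $\sigma/2$ with probability at least $1/3$ under some component.

For the term $n^{-1/2}$, and any $s$, take instead
$$\varrho=c_0n^{-1/2},\qquad\chi\equiv1,\qquad f=\Omega,\qquad e\equiv1/2,\qquad\mathbb E(W\mid L^+)=\sigma A+\iota\varrho.$$
Then (11) holds, and Steps 3 and 4 apply with $\bar\chi=1$. Before the perturbation by $\lambda$, the two sample laws have Kullback–Leibler divergence at most $Cn\varrho^2$. For small $c_0$ their total variation distance is at most $1/4$, and the same testing bound applies. □

## C Consistency for Arbitrary MAR Patterns

### C.1 Approximation of the mechanism

**Lemma C.1.** *For every $P$ and every MAR mechanism $e$,*
$$\inf_j\,P\sum_{r=0}^Je_r\log(e_r/g_r^{(j)})=0.$$

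*Proof.* By Lusin's theorem, for each $r\ge1$ there is a compact set, of probability arbitrarily close to one, on which $e_r$ is continuous. Let $\bar e_r$ equal $e_r$ on that set and zero elsewhere. This function is upper semicontinuous and compactly supported.

Let $g_r^\ell$ be the maximum of $\bar e_r$ over the closure of the dyadic cube of side $2^{-\ell}$ containing the argument. Then $g_r^\ell\downarrow\bar e_r$ pointwise.

We claim that $\limsup_\ell\sup\sum_{r\ge1}g_r^\ell\le1$. Otherwise there are $c>0$ and points along a subsequence at which the sum is at least $1+c$. Pass to a further subsequence on which the set $I$ of nonzero summands is fixed. The coordinates in $\bigcup_{r\in I}S_r$ are then bounded, so we may assume they converge. Upper semicontinuity gives $\sum_{r\in I}\bar e_r\ge1+c$ at the limit, which contradicts $e_0\ge0$.

Rescaling, rounding down to rational values and enlarging the compact sets now gives step mechanisms $g^\ell\to e$ in $P$-probability. For rational $c\in(0,1)$, the mechanism $(1-c)g^\ell+c/(J+1)$ is on our list. By bounded convergence, the limit of its expected divergence from $e$ is at most $-\log(1-c)$. Let $c\to0$. □

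### C.2 Proof of Theorem 3

Write $\delta_0=\mathbf 1\{R=0\}$, $w=1/e_0$, $w^M=\min(1/\hat g_0,M)$ and $\hat w=w^{\hat M}$. Let $\mathbb P_n$ be the empirical measure of one half, whose size we rename $n$. We first prove
$$\mathbb P_n\,\delta_0|\hat w-w|F\xrightarrow{p}0.\tag{13}$$

There are at most $n$ candidate mechanisms, and their log-likelihood terms are bounded by $\log n$. By Hoeffding's inequality, the average log-likelihoods and the averages $\mathbb P_n\delta_0|g_0-e_0|$ are uniformly within $o_p(1)$ of their expectations. Every fixed $g^{(j)}$ is eventually a candidate. Lemma C.1 and Pinsker's inequality therefore give $\mathbb P_n\delta_0|\hat g_0-e_0|\xrightarrow{p}0$.

For fixed $M$, the map $x\mapsto\min(1/x,M)$ is bounded and $M^2$-Lipschitz. Truncating any $P$-integrable $H\ge0$ then shows that
$$\mathbb P_n\,\delta_0|w^M-\min(w,M)|H\xrightarrow{p}0.\tag{14}$$
In case (a), this is (13).

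In case (b), put $c_M=P\min(1,Me_0)$, which increases to one. By (14), $\mathbb P_n\delta_0w^M\xrightarrow{p}c_M$, and $\mathbb P_n\delta_0w^MF^2$ converges in probability to a limit below $B$. With probability tending to one, therefore, either $\hat M\ge M$ or $\mathbb P_n\delta_0\hat w=1$. The weights are monotone in the cap, so in both situations
$$\mathbb P_n\delta_0|\hat w-w^M|\le|1-\mathbb P_n\delta_0w^M|.$$
Also $\mathbb P_n\delta_0\{w-\min(w,M)\}\xrightarrow{p}1-c_M$. Hence $\mathbb P_n\delta_0|\hat w-w|\le2(1-c_M)+o_p(1)$ for every $M$, so this average tends to zero. Since $\mathbb P_n\delta_0(\hat w+w)F^2\le2B+o_p(1)$, the Cauchy–Schwarz inequality gives (13).

A continuous function of finitely many Glivenko–Cantelli classes is Glivenko–Cantelli whenever it has an integrable envelope (van der Vaart & Wellner, 2000, Theorem 3). This applies to $\{\delta_0w\,r_hg\}$, whose envelope $\delta_0wF$ has mean $PF$. Together with (13), it shows that the quantity $\Delta$ in (10) is $o_p(1)$. Since $\sup_h\mathcal R(h)\le(PF)^2$, the first two conclusions follow. Condition (5) then gives $\beta_{\hat h}\xrightarrow{p}\beta(a)$.

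Finally, condition on the first half. In the second half, the variables $\delta_0w\,\hat h(W,a,X)$ are i.i.d. with mean $\beta_{\hat h}$, and are dominated by the fixed integrable variable $\delta_0wF$. Truncation and Chebyshev's inequality show that their average is $\beta_{\hat h}+o_p(1)$. By (13), the same holds for $\hat\beta(a)$. □

### C.3 Relation to the full-data conditions of ProxMAR

Let $r_{h,M}$ be the residual clipped to $[-M,M]$, and put $f_h(\Xi,\Xi')=r_{h,M}(\Xi)r_{h,M}(\Xi')\kappa(L,L')$. Assumption C.3 of Anonymous (2026) states that the sections of these functions have vanishing Rademacher complexity. By symmetrization and bounded differences, the sections obey a uniform law of large numbers. Moreover,
$$\|(\mathbb P_n-P)\{r_{h,M}\kappa(L,\cdot)\}\|_\kappa^2=(\mathbb P_n-P)^{\otimes2}f_h\le2\sup_{\Xi'}|(\mathbb P_n-P)f_h(\cdot,\Xi')|.$$
Their envelope condition, Assumption C.2, allows $M\to\infty$. This gives the Glivenko–Cantelli hypothesis of Theorem 3.
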